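# On Activity Identification in $L_1$ over $L_2$ Minimization without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Zhang and Xia proved that ADMM$_p$ and ADMM$_p^+$, applied to $L_1/L_2$-regularized least squares, fix the support after finitely many iterations. Their theorem assumes that the iterates are bounded and that the limit is non-degenerate. Both assumptions concern the outcome of the run.

First, we show that every unbounded sequence approaches one of finitely many explicit rays and grows like $k^{1/3}$. Second, we show that for almost every underdetermined problem over $\mathbb R^n$ this happens on an open set of starting points. Third, we prove that unbounded sequences still identify a manifold. For all but finitely many penalty parameters their sign vector is eventually constant, with no non-degeneracy assumption. Finally, we give explicit conditions on the data under which every sequence, from every starting point, identifies a manifold. This conclusion holds for almost every observation when the columns of the sensing matrix are pairwise independent, and for almost every sensing matrix when the observation is noiseless.

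**Index Terms:** Sparse recovery, $L_1/L_2$ minimization, ADMM, active set, unbounded iterates, asymptotic expansion.

## I. Introduction

The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity that works well with coherent sensing matrices [1], [2], [3]. We study the model
$$\min_{x\in\mathcal X}\ F_u(x):=\gamma\frac{\|x\|_1}{\|x\|_2}+\Phi(x),\qquad \Phi(x)=\frac12\|Ax-b\|_2^2. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ with $n\ge2$, $\gamma>0$, $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$, and the ratio is set to $1$ at the origin. The gradient of $\Phi$ has Lipschitz constant $L=\|A\|_2^2$.

Tao [4] and Tao and Zhang [5] computed the proximal mapping of the ratio and proposed the iteration
$$\begin{aligned}
x^{k}&\in\arg\min_{x\in\mathcal X}\ \gamma\frac{\|x\|_1}{\|x\|_2}+\frac\beta2\Big\|x-y^{k-1}+\frac{z^{k-1}}\beta\Big\|_2^2,\\
y^{k}&=\arg\min_y\ \Phi(y)+\frac\beta2\Big\|y-x^{k}-\frac{z^{k-1}}\beta\Big\|_2^2,\\
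z^{k}&=z^{k-1}+\beta(x^{k}-y^{k}).
\end{aligned}\tag{2}$$
It is called ADMM$_p$ when $\mathcal X=\mathbb R^n$ and ADMM$_p^+$ when $\mathcal X=\mathbb R^n_+$.

The main theorem of Tao, Zhang and Xia [6, Theorem 4] states that the support of $x^k$ eventually equals that of its limit $x^\infty$. Its hypotheses are:

- $A^\top b$ is not in the polar cone $\mathcal X^o$, and $\beta>2L$;
- $\{x^k\}$ is bounded;
- $0\in\operatorname{ri}\partial(F_u+\iota_{\mathcal X})(x^\infty)$.

This theorem motivates their two-phase method, which switches to Newton steps once the support stops changing.

### A. Motivation

When $\ker A\cap\mathcal X\ne\{0\}$, the objective of (1) is not coercive, so descent does not imply boundedness. Tao, Zhang and Zhao [7] point out that the boundedness assumption is hard to validate. They study bounds on local minimizers, but such bounds do not control the iterates of (2).

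The theory of identification, developed in [8], [9] and extended in [10], is local around a finite point. Recent work relaxes non-degeneracy. Díaz, Izquierdo Lehmann, Lu and Yang [11] identify a union of manifolds in degenerate primal-dual problems. Xia and Tao [12] and Xia, Tao and Yin [13] recover the support of the limit by adding a thresholding rule. The last of these covers $L_1/L_2$, but it changes the algorithm and still assumes bounded iterates.

For diverging trajectories, the closest results concern gradient flows. Limit directions are obtained in [14], [15], and oscillation is studied in [16]. A limit direction does not determine the support, since it says nothing about coordinates of size $o(\|x^k\|_2)$. Moreover, proximal sequences need not have a limit direction, even for convex functions [17].

This leaves two questions. Does (2) identify a manifold when its iterates are unbounded? Can identification be guaranteed from the data alone, for every starting point?

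### B. This paper

We answer both questions positively, apart from finitely many parameter values and, for the second, a null set of data.

The main difficulty is that the support may keep changing while the sequence diverges, so we cannot restrict the iteration to one smooth piece. We instead expand $x^k$ to all orders in the reciprocal of its size. After the known terms are subtracted and the remainder is rescaled, one always obtains a nonsmooth recursion of the same form. A single convergence lemma for this recursion produces each new term.

A coordinate can then switch on and off infinitely often only if its whole expansion vanishes. The coefficients of the expansion are polynomials in $1/\beta$. At $1/\beta=0$ the expansion has a closed form, which shows that it cannot vanish.

For bounded sequences, we show that the equations of a degenerate stationary point have finitely many solutions under explicit conditions on $(A,b)$.

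### C. Contribution

1. **Description of unbounded sequences.** Each one approaches an explicit ray at an explicit speed (Theorem 1). For almost every underdetermined problem over $\mathbb R^n$, such sequences arise from an open set of starting points (Proposition 1).
2. **Identification without boundedness.** For all but finitely many $\beta>L$, identification can fail only if the sequence converges to a degenerate point (Theorem 2).
3. **Identification from every starting point.** For almost all data, in both the noisy and the noiseless setting, neither boundedness nor non-degeneracy has to be assumed, and every $\beta>L$ is allowed (Theorem 3).

### D. Organization

Section II fixes the notation and states three lemmas. Section III describes the unbounded sequences. Section IV contains the identification theorems, and Section V concludes. The proofs are in the appendices.

## II. Preliminary

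**Throughout, $A^\top b\notin\mathcal X^o$ and $\beta>L$.** If the first condition fails, the origin solves (1). A sequence generated by (2) may start at any $(y^0,z^0)$ and may use any minimizer in the $x$-step.

We write $\|\cdot\|=\|\cdot\|_2$ and $\|v\|_B^2=\langle Bv,v\rangle$. The orthogonal projector onto a subspace $U$ is $P_U$, and $\dagger$ denotes the pseudoinverse. The letters $c,C$ denote positive constants that do not depend on $k$ and may change from line to line. Put
$$Q=A^\top A,\quad q=A^\top b,\quad B=\beta I-Q,\quad R=Q(\beta I+Q)^{-1},$$
$$F=F_u+\iota_{\mathcal X},\qquad \psi=\|\cdot\|_1+\iota_{\mathcal X}.$$
The matrices $Q,B,R$ commute, $B\succ0$, and $0\preceq R\preceq\frac12I$.

The sign vector of $x$ is $\operatorname{sgn}(x)\in\{-1,0,1\}^n$. For a nonzero sign vector $\sigma$ with support $\Lambda$, define:

- $K_\sigma=\{v\in\ker A:\operatorname{supp}(v)\subseteq\Lambda\}$ and $p_\sigma=P_{K_\sigma}\sigma$;
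- $w_\sigma$, the vector equal to $A_\Lambda^\dagger b$ on $\Lambda$ and to zero elsewhere, and $\alpha_\sigma=\langle\sigma,w_\sigma\rangle$;
- $\psi_\sigma(\xi)=\langle\sigma,\xi\rangle+\psi(\xi_{\Lambda^c})$, where $\xi_{\Lambda^c}$ is extended by zeros.

For $x\neq0$ let
$$\lambda(x)=\frac{\gamma}{\|x\|},\qquad\theta(x)=\frac{\gamma\|x\|_1}{\|x\|^3},\tag{3}$$
and write $\lambda_k=\lambda(x^k)$ and $\theta_k=\theta(x^k)$.

**Definition 1.** A point $x\in\mathcal X\setminus\{0\}$ is *stationary* if
$$s(x):=\frac{q-Qx+\theta(x)x}{\lambda(x)}\in\partial\psi(x).$$
It is *non-degenerate* if, for every $j\notin\operatorname{supp}(x)$, we have $|s_j(x)|<1$ when $\mathcal X=\mathbb R^n$, or $s_j(x)<1$ when $\mathcal X=\mathbb R^n_+$.

This is the relative interior condition of [6].

**Definition 2.** A sequence has the *identification property* if $\operatorname{sgn}(x^k)$ is constant for all large $k$.

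Such a sequence eventually stays in one manifold $\{x:\operatorname{supp}(x)=\Lambda\}$.

We use the following known results.

- **(F1)** [18, Theorem 2.9]. Let $\Psi$ be proper, lower semicontinuous and semialgebraic. Suppose that $\Psi(v^k)+c\|v^k-v^{k-1}\|^2\le\Psi(v^{k-1})$, and that the limiting subdifferential $\partial\Psi(v^k)$ contains a vector of norm at most $C\|v^k-v^{k-1}\|$. If $v^k\to\bar v$ and $\Psi(v^k)\to\Psi(\bar v)$ along a subsequence, then the whole sequence converges to $\bar v$.
- **(F2)** [19]. A semialgebraic function $\phi$ on $(0,\varepsilon_0)$ has a convergent Puiseux expansion near $0$. In particular, it has a limit in $[-\infty,\infty]$ at $0$, and $|\varepsilon\phi'(\varepsilon)|\le C|\phi(\varepsilon)|$ for small $\varepsilon$.
- **(F3)** [19]. A smooth semialgebraic function on an open semialgebraic set has finitely many critical values.

The first lemma rewrites (2) as a relaxed proximal method. Its argument is standard, and the range $\beta>L$ for a convex smooth term is known from Themelis and Patrinos [20].

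**Lemma 1.** *Let $\delta^k=x^k-y^{k-1}$, $g^k=-B\delta^k$ and $V_k=F(x^k)+\frac14\|\delta^k\|_B^2$. For $k\ge2$,*
$$x^k\in\arg\min_x\ F(x)+\tfrac12\|x-y^{k-1}\|_B^2,\tag{4}$$
*and if $x^k\ne0$, then*
$$g^k=Qx^k-q-\theta_kx^k+\lambda_ks^k\quad\text{with }s^k\in\partial\psi(x^k).\tag{5}$$
*For $k\ge3$,*
$$g^k-Rg^{k-1}=-B(x^k-x^{k-1}),\tag{6}$$
$$V_k\le V_{k-1}-\tfrac18\big(\|\delta^k\|_B^2+\|\delta^{k-1}\|_B^2\big).\tag{7}$$
*Moreover, $\sum_k\|g^k\|^2<\infty$. Either $x^k$ converges to a nonzero stationary point, or $\|x^k\|\to\infty$.*

*Proof.* See Appendix A. ∎

The second lemma is a variant of the Lyapunov arguments used in stochastic approximation [21].

**Lemma 2.** *Let $t_k>0$ satisfy $t_k\to0$ and $\sum_kt_k=\infty$. Let $u^k\in\mathbb R^n$ and $\mu_k\ge0$, and let the real sequence $W_k$ be bounded below. Assume:*

*(a) $\|u^k-u^{k-1}\|\le Ct_k(1+\mu_k)$ for large $k$;*

*(b) $W_k\le W_{k-1}-ct_k\mu_k^2+o(t_k)$;*

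*(c) there is a finite set $Z\subset\mathbb R^{n+1}$ such that every subsequence with $\mu_k\to0$ has a further subsequence on which $(u^k,W_k)$ tends to a point of $Z$.*

*Then $u^k$ converges.*

*Proof.* See Appendix B. ∎

The third lemma is the main analytic tool.

**Lemma 3.** *Let $U$ be a subspace with $QU\subseteq U$, let $\sigma$ be a nonzero sign vector, and let $\omega>0$. Let $\ell$ be a real Laurent polynomial that is positive for small $\varepsilon>0$, and let $f$ be a $U$-valued Laurent polynomial. Let $\varepsilon_k>0$ satisfy $\varepsilon_k\to0$ and $\varepsilon_{k-1}/\varepsilon_k=1+o(\varepsilon_k^2)$. Suppose that $\xi^k,\zeta^k\in U$ satisfy $\varepsilon_k\xi^k\to0$ and, for large $k$,*
$$\zeta^k\in\varepsilon_k^{-2}Q\xi^k-\omega\xi^k+\ell(\varepsilon_k)P_U\partial\psi_\sigma(\xi^k)+f(\varepsilon_k),\tag{8}$$
$$B(\xi^k-\xi^{k-1})=-\varepsilon_k^2\big(\zeta^k-R\zeta^{k-1}+e^k\big),\tag{9}$$
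*where $\|e^k\|=o(1)\big(1+\|\xi^k\|+\|\xi^{k-1}\|+\|\zeta^{k-1}\|\big)$. Then $\xi^k$ converges.*

*Proof.* See Appendix C. ∎

**Remark 1.** Lemma 3 assumes neither that $\xi^k$ is bounded nor that its signs settle. It can therefore be applied before anything is known about the support.

## III. Escape along a ray

In this section we describe the second alternative of Lemma 1 and show that it occurs.

**Theorem 1.** *Let $\{x^k\}$ be an unbounded sequence generated by (2), and let $\Lambda$ be the set of indices $j$ with $x_j^k\ne0$ infinitely often. There is a sign vector $\sigma$ with support $\Lambda$ such that:*

*(i) $\operatorname{sgn}(x^k_j)\in\{0,\sigma_j\}$ for all $j$ and all large $k$;*

*(ii) $p_\sigma\ne0$ and $\alpha_\sigma>0$;*

*(iii) with $d=p_\sigma/\|p_\sigma\|$ and $\tau_k=\langle d,x^k\rangle$,*
$$x^k=\tau_kd+w_\sigma+O(1/\tau_k),\qquad \tau_k=(1+o(1))\Big(\frac{3\gamma\alpha_\sigma}{\beta}\,k\Big)^{1/3};\tag{10}$$

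*(iv) $x^k-\tau_kd$ has an asymptotic expansion to all orders in powers of $1/\tau_k$.*

*Proof.* See Appendix D. ∎

The next proof uses a minimizer of the ratio over $\ker A$. This auxiliary problem appears in [2], [3], [5], and is used in the last two to study the existence of solutions.

**Proposition 1.** *Let $\mathcal X=\mathbb R^n$ and $m<n$. Suppose that any $m$ columns of $A$ are independent, and that $\alpha_\sigma\neq0$ whenever $\sigma$ has more than $m$ nonzero entries. Then, for every $\gamma>0$ and $\beta>L$, there is a nonempty open set of starting points $(y^0,z^0)$ from which every sequence generated by (2) is unbounded. The hypotheses hold for almost every $(A,b)$.*

*Proof.* See Appendix E. ∎

**Remark 2.** Thus boundedness cannot be secured by taking generic data or a large penalty parameter. The starting points constructed in the proof are far from the origin. We make no claim about the zero initialization.

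## IV. Activity identification

### A. Finite Identification without Boundedness

Theorem 1 still allows a coordinate in $\Lambda$ to vanish infinitely often. By (10), the following condition rules this out.

**(G1)** Whenever $p_\sigma\ne0$ and $\sigma_j\neq0$, at least one of $(p_\sigma)_j$ and $(w_\sigma)_j$ is nonzero.

If (G1) fails, a higher-order term takes its place.

**Theorem 2.** *For every $(A,b,\gamma)$ there is a finite set $\mathcal B$, which is empty if (G1) holds, with the following property. Let $\{x^k\}$ be generated by (2) with $\beta>L$.*

*(i) If $\{x^k\}$ is bounded, it converges to a stationary point $x^\infty$. If $x^\infty$ is non-degenerate, then $\operatorname{sgn}(x^k)=\operatorname{sgn}(x^\infty)$ for all large $k$.*

*(ii) If $\{x^k\}$ is unbounded and $\beta\notin\mathcal B$, then, with $\sigma$ and $\Lambda$ as in Theorem 1,*
$$\operatorname{sgn}(x^k)=\sigma\quad\text{and}\quad\min_{j\in\Lambda}|x^k_j|\ge c\,k^{-(2m-1)/3}\qquad\text{for all large }k.$$

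*In particular, for $\beta\notin\mathcal B$ every sequence has the identification property unless it converges to a degenerate stationary point.*

*Proof.* See Appendix F. ∎

**Remark 3.** Part (i) is [6, Theorem 4] for the model (1), with $\beta>L$ in place of $\beta>2L$. The new statement is part (ii). It needs no rank, general position or non-degeneracy assumption, and $\mathcal B$ does not depend on the starting point.

**Remark 4.** In case (ii), the switching test of [6], which asks that the support stay unchanged for $T$ steps, is eventually passed for every $T$, although the sequence diverges. The columns of $A_\Lambda$ are then dependent, because $p_\sigma\ne0$. Consequently, a sequence whose final support has independent columns must converge.

### B. Finite Identification from Conditions on the Data

It remains to exclude degenerate stationary points. We require the following for every nonzero sign vector $\sigma$, with support $\Lambda$.

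**(G2)** $\|q_\Lambda\|^2\ne\pm q_j\langle\sigma,q\rangle$ for every $j\notin\Lambda$.

**(G3)** Let $\mathcal E$ be any eigenspace of $Q_{\Lambda,\Lambda}$ with positive eigenvalue. Then $P_{\mathcal E}q_\Lambda\ne0$. If $\dim\mathcal E\ge2$, then $P_{\mathcal E}q_\Lambda$ is not a multiple of $P_{\mathcal E}\sigma_\Lambda$.

Conditions (G1)–(G3) involve only $(A,b)$.

**Proposition 2.** *If (G2) and (G3) hold, there is a finite set $\Gamma=\Gamma(A,b)$ such that, for $\gamma\notin\Gamma$, every nonzero stationary point of (1) is non-degenerate.*

*Proof.* See Appendix G. ∎

**Theorem 3.** *In each of the following cases, every sequence generated by (2), for every $\beta>L$ and every starting point, has the identification property.*

*(i) $(A,b)$ satisfies (G1)–(G3), and $\gamma\notin\Gamma(A,b)$.*

*(ii) $A$ is any matrix with pairwise linearly independent columns, $\gamma>0$ is arbitrary, and $b$ lies outside a null set that depends on $(A,\gamma)$.*

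*(iii) $x^*\in\mathcal X\setminus\{0\}$ and $\gamma>0$ are arbitrary, $b=Ax^*$, and $A$ lies outside a null set that depends on $(x^*,\gamma)$.*

*The final sign vector is that of the limit if the sequence is bounded, and the vector $\sigma$ of Theorem 1 otherwise.*

*Proof.* See Appendix H. ∎

Case (ii) applies with probability one under additive noise that has a density, subject to the standing assumption $A^\top b\notin\mathcal X^o$. Case (iii) applies with probability one to noiseless measurements with a Gaussian matrix.

**Remark 5.** Semialgebraic problems are non-degenerate after a generic linear perturbation [22]. That result does not give (ii), because changing $b$ perturbs the objective only in the range of $A^\top$. The corresponding non-degeneracy statement is in fact false for the $L_1$ penalty. If $A=[e_1,\ e_2,\ (e_1+e_2)/2]$ and $b_1,b_2>\gamma$, then $(b_1-\gamma,\,b_2-\gamma,\,0)$ is a degenerate minimizer of $\gamma\|x\|_1+\Phi(x)$.

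## V. Conclusion

ADMM$_p$ and ADMM$_p^+$ either converge or escape along an explicit ray. Escaping sequences identify a manifold for all but finitely many penalty parameters. For almost all data, every sequence does so, for every $\beta>L$.

The results concern the least-squares loss, whereas [6] also considers other smooth losses, and they give no bound on the index of identification. We do not know whether an exceptional value of $\beta$ ever occurs. We also do not treat bounded sequences with a degenerate limit, which Theorem 3 excludes by conditions on the data.

## Appendix A: Proof of Lemma 1

The last two lines of (2) give $z^k=\nabla\Phi(y^k)$ for $k\ge1$. Since $\Phi$ is quadratic, the objective of the $x$-step differs from that of (4) by a constant when $k\ge2$. The first-order condition for (4) is (5).

For $k\ge2$, the $z$-step reads $Q(y^k-y^{k-1})=\beta(x^k-y^k)$. Hence $x^k-y^k=R\delta^k$. For $k\ge3$ this gives
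$$\delta^k=x^k-x^{k-1}+R\delta^{k-1},$$
which is (6). Testing (4) with $x^{k-1}$ gives
$$F(x^k)+\tfrac12\|\delta^k\|_B^2\le F(x^{k-1})+\tfrac18\|\delta^{k-1}\|_B^2,$$
and (7) follows. Since $V_k\ge0$, we obtain $\sum_k\|\delta^k\|^2<\infty$.

Suppose that $x^k\to\bar x$ along a subsequence. Lower semicontinuity, together with (4) tested with $\bar x$, gives $F(x^k)\to F(\bar x)$ along it. We apply (F1) to $\Psi(x,\delta)=F(x)+\frac14\|\delta\|_B^2$ and $v^k=(x^k,\delta^k)$. Sufficient decrease follows from (6) and (7). The subgradient bound follows from
$$(-B\delta^k,\tfrac12B\delta^k)\in\partial\Psi(v^k),\qquad (I-R)\delta^k=x^k-x^{k-1}-R(\delta^k-\delta^{k-1}).$$
So $x^k\to\bar x$. Passing to the limit in (4) shows that $\bar x$ minimizes $F+\frac12\|\cdot-\bar x\|_B^2$.

Since $q\notin\mathcal X^o$, some $j$ satisfies $q_j\ne0$ and $q_je_j\in\mathcal X$. At the point $q_je_j/\beta$, the function $F+\frac12\|\cdot\|_B^2$ equals $F(0)-q_j^2/(2\beta)$. Therefore $\bar x\ne0$, and $\bar x$ is stationary by (5). ∎

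## Appendix B: Proof of Lemma 2

For $\rho>0$, call $k$ *$\rho$-far* if $\operatorname{dist}((u^k,W_k),Z)\ge\rho$. By (c), $\mu_k$ is bounded away from zero on the large $\rho$-far indices. Hence (a) and (b) give
$$t_k+\|u^k-u^{k-1}\|\le C_\rho(W_{k-1}-W_k)\qquad\text{for large $\rho$-far }k.\tag{11}$$

Let $h\in\mathbb R$ differ from the last coordinate of every point of $Z$. If $W_{k-1}\le h<W_k$ for infinitely many $k$, then $W_k\to h$ along these indices by (b). They are then eventually $\rho$-far for some $\rho$, which contradicts (11). So each such level is crossed upwards only finitely often, and $W_k$ has a limit in $(-\infty,\infty]$. The limit is finite, again by (11). Now (b) gives $t_k\mu_k^2\to0$, so $u^k-u^{k-1}\to0$ by (a).

Fix $\rho$. Since $\sum_kt_k=\infty$, (11) shows that infinitely many indices are not $\rho$-far. Given a large $\rho$-far $k$, let $l<k$ be the last index that is not. Summing (11) gives $\|u^k-u^l\|\le C_\rho(W_l-W_k)$, and the right side tends to zero as $k\to\infty$. Thus $\limsup_k\operatorname{dist}((u^k,W_k),Z)\le\rho$.

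Since $\rho$ is arbitrary, $Z$ is finite and the steps tend to zero, $u^k$ converges. ∎

## Appendix C: Proof of Lemma 3

Put $t_k=\varepsilon_k^2$. Then $1/t_k-1/t_{k-1}\to0$. Consequently
$$kt_k\to\infty,\qquad\sum_kt_k=\infty,\qquad\|\xi^k\|^2=o(k).$$
For small $\varepsilon>0$ and $\xi\in U$, define
$$E_\varepsilon(\xi)=\frac{\langle Q\xi,\xi\rangle}{2\varepsilon^2}-\frac\omega2\|\xi\|^2+\ell(\varepsilon)\psi_\sigma(\xi)+\langle f(\varepsilon),\xi\rangle-E^*(\varepsilon).$$
The constant $E^*(\varepsilon)$ is chosen so that the $\omega$-strongly convex function $E_\varepsilon+\omega\|\cdot\|^2$ has minimum $0$ on $U$. It is a semialgebraic function of $\varepsilon$.

Write $E_k=E_{\varepsilon_k}(\xi^k)$. By (8), $\zeta^k+2\omega\xi^k$ is a subgradient of that strongly convex function at $\xi^k$. Therefore
$$0\le E_k+\omega\|\xi^k\|^2\le\frac{\|\zeta^k+2\omega\xi^k\|^2}{2\omega}.\tag{12}$$

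**Step 1: error bounds.** Let $\varsigma$ be the sign vector of a point of $U\cap\operatorname{dom}\psi_\sigma$, and let $U_\varsigma=\{\xi\in U:\operatorname{supp}(\xi)\subseteq\operatorname{supp}(\varsigma)\}$. On the points of $U$ with sign vector $\varsigma$, the function $E_\varepsilon$ agrees with a quadratic function on $U_\varsigma$ whose Hessian is
$$M_\varsigma(\varepsilon)=\varepsilon^{-2}P_{U_\varsigma}Q|_{U_\varsigma}-\omega I.$$
For small $\varepsilon$, all its eigenvalues have modulus at least $\omega$. At these points we may therefore write
$$E_\varepsilon(\xi)=\phi_\varsigma(\varepsilon)+\tfrac12\big\langle M_\varsigma(\varepsilon)(\xi-\xi_\varsigma(\varepsilon)),\,\xi-\xi_\varsigma(\varepsilon)\big\rangle,\tag{13}$$
with $\xi_\varsigma$ rational and $\phi_\varsigma$ semialgebraic.

Take $\varsigma=\operatorname{sgn}(\xi^k)$. Projecting (8) onto $U_\varsigma$ gives $P_{U_\varsigma}\zeta^k=M_\varsigma(\varepsilon_k)(\xi^k-\xi_\varsigma(\varepsilon_k))$. Hence
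$$\|\xi^k-\xi_\varsigma(\varepsilon_k)\|\le\frac{\|\zeta^k\|}\omega,\qquad|E_k-\phi_\varsigma(\varepsilon_k)|\le\frac{\|\zeta^k\|^2}{2\omega}.\tag{14}$$

Near $0$, the rational function $\xi_\varsigma$ is either bounded or has norm at least $c/\varepsilon$. In the second case, $\varepsilon_k\xi^k\to0$ gives $\|\xi^k\|\le\frac12\|\xi_\varsigma(\varepsilon_k)\|$ for large $k$, so $\|\xi_\varsigma(\varepsilon_k)\|\le2\|\zeta^k\|/\omega$. There are finitely many sign vectors. In both cases, (12) and (14) therefore yield
$$\|\xi^k\|+\|\xi_\varsigma(\varepsilon_k)\|\le C(1+\|\zeta^k\|),\qquad|E_k|+|\phi_\varsigma(\varepsilon_k)|\le C(1+\|\zeta^k\|^2).\tag{15}$$

Put $\mu_k=\|\zeta^k\|+\|\zeta^{k-1}\|$. By (15), $\|e^k\|=o(1)(1+\mu_k)$. So (9) gives condition (a) of Lemma 2 with $u^k=\xi^k$.

**Step 2: the effect of changing $\varepsilon$.** Now take $\varsigma=\operatorname{sgn}(\xi^{k-1})$, and put
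$$M=M_\varsigma(\varepsilon_{k-1}),\quad M'=M_\varsigma(\varepsilon_k),\quad v=\xi^{k-1}-\xi_\varsigma(\varepsilon_{k-1}),\quad h=\xi_\varsigma(\varepsilon_k)-\xi_\varsigma(\varepsilon_{k-1}).$$
Since $\log(\varepsilon_k/\varepsilon_{k-1})=o(t_k)$, (F2) and (15) give
$$\|h\|=o(t_k)(1+\mu_k),\qquad|\phi_\varsigma(\varepsilon_k)-\phi_\varsigma(\varepsilon_{k-1})|=o(t_k)(1+\mu_k^2).$$
We also have $M'-M=o(t_k)(M+\omega I)$, $\|v\|+\|Mv\|\le C\mu_k$ and $\|M'\|\le C/t_k$.

When $\varepsilon_{k-1}$ is replaced by $\varepsilon_k$, the quadratic term in (13) changes by
$$\tfrac12\langle(M'-M)v,v\rangle-\langle M'v,h\rangle+\tfrac12\langle M'h,h\rangle.$$
Each of these three terms is $o(t_k)(1+\mu_k^2)$. Thus
$$E_{\varepsilon_k}(\xi^{k-1})=E_{k-1}+o(t_k)(1+\mu_k^2).\tag{16}$$

**Step 3: descent.** Convexity of $E_{\varepsilon_k}+\frac\omega2\|\cdot\|^2$ gives
$$E_k\le E_{\varepsilon_k}(\xi^{k-1})+\langle\zeta^k,\xi^k-\xi^{k-1}\rangle+\tfrac\omega2\|\xi^k-\xi^{k-1}\|^2.$$
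Since $0\preceq R\preceq\frac12I$ and $R$ commutes with $B$,
$$\langle\zeta^k,B^{-1}(\zeta^k-R\zeta^{k-1})\rangle\ge\tfrac34\|\zeta^k\|_{B^{-1}}^2-\tfrac14\|\zeta^{k-1}\|_{B^{-1}}^2.$$
Let $W_k=E_k+\frac12t_k\|\zeta^k\|^2_{B^{-1}}$. Combining these two inequalities with (9), (16) and $t_{k-1}/t_k\to1$, we get
$$\begin{aligned}W_k&\le W_{k-1}-\tfrac14t_k\big(\|\zeta^k\|^2_{B^{-1}}+\|\zeta^{k-1}\|^2_{B^{-1}}\big)+o(t_k)(1+\mu_k^2)\\&\le W_{k-1}-ct_k\mu_k^2+o(t_k).\end{aligned}$$
This is condition (b).

**Step 4: conclusion.** By (15), $-W_{k-1}\le C(1+\mu_k^2)$. Hence (b) gives
$$-W_k\ge(1+ct_k)(-W_{k-1})-Ct_k$$
for large $k$. If $W_k$ were unbounded below, then from some index on we would have $-W_k\ge(1+ct_k/2)(-W_{k-1})>0$. Since $kt_k\to\infty$, $-W_k$ would grow faster than every power of $k$. But (12) gives $-W_k\le\omega\|\xi^k\|^2=o(k)$. So $W_k$ is bounded below.

Finally, take a subsequence on which $\mu_k\to0$ and $\operatorname{sgn}(\xi^k)=\varsigma$ is fixed. By (15) and (F2), $\xi_\varsigma$ and $\phi_\varsigma$ have finite limits at $0$. By (14), $(\xi^k,W_k)$ tends to this pair of limits. There are finitely many such pairs, so (c) holds and Lemma 2 applies. ∎

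## Appendix D: Proof of Theorem 1

By Lemma 1, $r_k:=\|x^k\|\to\infty$. All statements below are for large $k$.

**Step 1: the direction converges.** By (6), $\sum_k\|x^k-x^{k-1}\|^2<\infty$, so $r_k^2=O(k)$. We apply Lemma 2 with
$$u^k=x^k/r_k,\quad t_k=r_k^{-2},\quad W_k=V_k,\quad\mu_k=r_k(\|g^k\|+\|g^{k-1}\|).$$
Condition (a) follows from (6) and $\|u^k-u^{k-1}\|\le2\|x^k-x^{k-1}\|/r_k$. Condition (b) follows from (7). Also by (7), $V_k$ converges and $Ax^k$ is bounded, so $Au^k\to0$.

For (c), take a subsequence on which $\mu_k\to0$, $\operatorname{sgn}(x^k)=\varsigma$ and $u^k\to u$. Then $u\in K_\varsigma$. For $v\in K_\varsigma$, (5) gives
$$r_k\langle g^k,v\rangle=\gamma\big(\langle\varsigma,v\rangle-\|u^k\|_1\langle u^k,v\rangle\big).$$
The left side tends to zero, so $p_\varsigma=\|u\|_1u$. This leaves finitely many possibilities for the unit vector $u$, which proves (c). Hence $u^k\to d$ for a unit vector $d\in\ker A$.

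**Step 2: coordinates along the ray.** Put
$$\kappa=\|d\|_1,\quad U=d^\perp,\quad\tau_k=\langle d,x^k\rangle,\quad\varepsilon_k=1/\tau_k,\quad w^k=P_Ux^k,\quad\pi^k=P_Ug^k.$$
Then $\varepsilon_k\to0$ and $\varepsilon_kw^k\to0$. On $\operatorname{supp}(d)$ the signs of $x^k$ and $d$ agree, so $\langle d,s^k\rangle=\kappa$. From (3),
$$\lambda_k=\frac{\gamma\varepsilon_k}{(1+\varepsilon_k^2\|w^k\|^2)^{1/2}},\qquad\theta_k=\frac{\gamma\varepsilon_k^2\|d+\varepsilon_kw^k\|_1}{(1+\varepsilon_k^2\|w^k\|^2)^{3/2}}.\tag{17}$$
The components of (5) and (6) along $d$ give
$$\frac{\varepsilon_k}{\varepsilon_{k-1}}=1-\frac{\theta_k-\kappa\varepsilon_k\lambda_k}{\beta}=1+o(\varepsilon_k^2).\tag{18}$$
Their components in $U$ give
$$\pi^k=Qw^k-q-\theta_kw^k+\lambda_kP_Us^k,\qquad\pi^k-R\pi^{k-1}=-B(w^k-w^{k-1}).\tag{19}$$

**Step 3: expansion to all orders.** We prove by induction on $N\ge0$ that there is a $U$-valued polynomial $\bar w$ of degree less than $N$ with
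$$w^k=\bar w(\varepsilon_k)+\varepsilon_k^N\xi^k,\qquad\varepsilon_k\xi^k\to0.\tag{20}$$
For $N=0$, take $\bar w=0$. To pass from $N$ to $N+1$, it suffices to show that $\xi^k$ converges. We do so by checking the hypotheses of Lemma 3.

*Signs.* Let $\bar\sigma$ be the sign vector of $d/\varepsilon+\bar w(\varepsilon)$ for small $\varepsilon>0$. If $\bar\sigma_j\ne0$, then $x_j^k$ has sign $\bar\sigma_j$, because the remainder in (20) is $o(\varepsilon_k^{N-1})$. If $\bar\sigma_j=0$, then $x^k_j=\varepsilon_k^N\xi^k_j$. Hence $\partial\psi(x^k)=\partial\psi_{\bar\sigma}(\xi^k)$.

*Scalar coefficients.* We have
$$\|d+\varepsilon_kw^k\|_1=\langle\bar\sigma,d+\varepsilon_k\bar w(\varepsilon_k)\rangle+o(\varepsilon_k^N),$$
$$\varepsilon_k^2\|w^k\|^2=\varepsilon_k^2\|\bar w(\varepsilon_k)\|^2+o(\varepsilon_k^{N+1})(1+\|\xi^k\|).$$
Insert these in (17) and (18), and apply Taylor's formula. This gives polynomials $\bar\lambda,\bar\theta,\bar\chi$, with lowest terms $\gamma\varepsilon$, $\gamma\kappa\varepsilon^2$ and $\varepsilon$ respectively, such that
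$$\begin{aligned}\lambda_k&=\bar\lambda(\varepsilon_k)+o(\varepsilon_k^{N+2})(1+\|\xi^k\|),\\ \theta_k&=\bar\theta(\varepsilon_k)+o(\varepsilon_k^{N+2}),\\ \varepsilon_{k-1}&=\bar\chi(\varepsilon_k)+o(\varepsilon_k^{N+2}).\end{aligned}\tag{21}$$

*Subtracting the known part.* Choose a $U$-valued polynomial $\bar\pi$ with
$$\bar\pi-R\,\bar\pi\circ\bar\chi=-B(\bar w-\bar w\circ\bar\chi)+O(\varepsilon^{N+3}).$$
This is a triangular system for the coefficients of $\bar\pi$, with invertible diagonal blocks $I-R$, so it has a solution. By (19) and (21), $\rho^k:=\pi^k-\bar\pi(\varepsilon_k)$ satisfies
$$\rho^k-R\rho^{k-1}=-B(\varepsilon_k^N\xi^k-\varepsilon_{k-1}^N\xi^{k-1})+o(\varepsilon_k^{N+2}).\tag{22}$$

The vector $s^k$ is the sum of a subgradient of $\|\cdot\|_1$ and a normal vector to $\mathcal X$ at $x^k$. Multiply the normal vector by $\lambda_k/\bar\lambda(\varepsilon_k)$. This gives $\tilde s^k\in\partial\psi(x^k)$ with
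$$\|\lambda_ks^k-\bar\lambda(\varepsilon_k)\tilde s^k\|\le\sqrt n\,|\lambda_k-\bar\lambda(\varepsilon_k)|.$$
Set
$$\omega=\gamma\kappa,\qquad\ell=\varepsilon^{-N-2}\bar\lambda,\qquad f=\varepsilon^{-N-2}(Q\bar w-q-\bar\theta\bar w-\bar\pi),$$
$$\zeta^k=\varepsilon_k^{-2}Q\xi^k-\omega\xi^k+\ell(\varepsilon_k)P_U\tilde s^k+f(\varepsilon_k).$$
Then (8) holds with the sign vector $\bar\sigma$. By (19)–(21),
$$\rho^k=\varepsilon_k^{N+2}\big[\zeta^k+o(1)(1+\|\xi^k\|)\big].$$
Substitute this in (22), divide by $\varepsilon_k^N$, and use (18). The result is (9), with an error $e^k$ of the required size. By Lemma 3, $\xi^k$ converges, and the induction is complete.

Thus $w^k$ has an asymptotic expansion $\hat w$, a formal power series in $\varepsilon$. By (21), so do $\lambda_k$, $\theta_k$ and $\varepsilon_{k-1}$. By (22), $\|\rho^k\|\le\frac12\|\rho^{k-1}\|+O(\varepsilon_k^N)$. Together with (18), this gives $\rho^k=O(\varepsilon_k^N)$. Since $N$ is arbitrary, $\pi^k$ has an expansion $\hat\pi$. By (19), $s^k=\kappa d+P_Us^k$ then has a formal Laurent expansion $\hat s$.

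**Step 4: the formal equations.** An expansion is determined by any subsequence. For $j\in\Lambda$, there is a sign $\sigma_j$ such that $s_j^k=\operatorname{sgn}(x_j^k)=\sigma_j$ infinitely often. Hence $\hat s_j=\sigma_j$ and $s^k_j\to\sigma_j$, so $x_j^k$ cannot have sign $-\sigma_j$ for large $k$. Set $\sigma_j=0$ off $\Lambda$. This proves (i). Also $d\in K_\sigma$, $\langle\sigma,d\rangle=\kappa$, and $\hat w$ is supported in $\Lambda$.

By (17), the expansions of $\lambda_k$, $\theta_k$ and $\theta_k-\kappa\varepsilon_k\lambda_k$ are
$$\hat\lambda=\frac{\gamma\varepsilon}{(1+\varepsilon^2\|\hat w\|^2)^{1/2}},\quad\hat\theta=\frac{\gamma\varepsilon^2(\kappa+\varepsilon\langle\sigma,\hat w\rangle)}{(1+\varepsilon^2\|\hat w\|^2)^{3/2}},\quad\hat\nu=\frac{\gamma\varepsilon^3(\langle\sigma,\hat w\rangle-\kappa\varepsilon\|\hat w\|^2)}{(1+\varepsilon^2\|\hat w\|^2)^{3/2}}.\tag{23}$$
Put $\eta=1/\beta$. By (18), $\beta$ times the backward difference acts on expansions as
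$$(\Delta h)(\varepsilon)=\frac1\eta\Big[h(\varepsilon)-h\Big(\frac{\varepsilon}{1-\eta\hat\nu}\Big)\Big].\tag{24}$$
The *order* of a nonzero series is the exponent of its lowest term. The operator $\Delta$ raises the order by at least three. Therefore
$$D:=\hat\theta-\Delta\quad\text{raises the order of every nonzero series by exactly two.}\tag{25}$$

Multiply the second equation in (19) by $I+\eta Q$, and pass to expansions in both equations. We obtain
$$\hat\pi=Q\hat w-q-\hat\theta\hat w+\hat\lambda(\hat s-\kappa d),\qquad(I+\eta^2Q\Delta)\hat\pi=-(I-\eta^2Q^2)\Delta\hat w.\tag{26}$$
For $v\in K_\sigma\cap U$, these give $D\langle v,\hat w\rangle=\hat\lambda\langle v,\sigma\rangle$. Since $\hat\lambda$ has order one, (25) forces $\langle v,\sigma\rangle=0$, and then $\langle v,\hat w\rangle=0$. Hence $p_\sigma=\kappa d\neq0$ and $\hat w\perp K_\sigma$.

Let $T$ be the $n\times n$ matrix whose $(\Lambda,\Lambda)$ block is $(Q_{\Lambda,\Lambda})^\dagger$ and whose other entries are zero. Then
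$$TQ\hat w=\hat w,\qquad Td=0,\qquad T\hat s=T\sigma,\qquad Tq=w_\sigma.$$
So (26) gives
$$\hat w=T\Big(q-\hat\lambda\sigma+\hat\theta\hat w-(I+\eta^2Q\Delta)^{-1}(I-\eta^2Q^2)\Delta\hat w\Big),\tag{27}$$
where the inverse is a formal Neumann series. In particular, $\hat w=w_\sigma-\gamma\varepsilon T\sigma+O(\varepsilon^2)$. This proves (iv) and the first formula in (10).

**Step 5: the speed.** Suppose that $w_\sigma=0$. Then $Qx^k\to0$. Since also $g^k\to0$ and $\theta_kx^k\to0$, (5) gives $\lambda_ks^k\to q$. But $\lambda_k\to0$, and $\langle s^k,v\rangle\le\|v\|_1$ for all $v\in\mathcal X$. So $q\in\mathcal X^o$, which is excluded. Hence $w_\sigma\ne0$.

By (18) and (23),
$$\beta(\tau_k-\tau_{k-1})=\gamma\varepsilon_k^2\Big[\alpha_\sigma-\big(\gamma\langle T\sigma,\sigma\rangle+\kappa\|w_\sigma\|^2\big)\varepsilon_k+O(\varepsilon_k^2)\Big].$$
Here $T\succeq0$ and $w_\sigma\ne0$. If $\alpha_\sigma\le0$, then $\tau_k$ would eventually decrease, contradicting $\tau_k\to\infty$. So $\alpha_\sigma>0$ and $\tau_k^3-\tau_{k-1}^3\to3\gamma\alpha_\sigma/\beta$. This completes (ii) and (iii). ∎

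## Appendix E: Proof of Proposition 1

Let $d$ minimize $\|\cdot\|_1$ over the unit vectors of $\ker A$, and put $\kappa=\|d\|_1$ and $\sigma=\operatorname{sgn}(d)$. The vector $d$ has more than $m$ nonzero entries, so $Aw_\sigma=b$. Also $w_\sigma\perp d$. Since $\alpha_{-\sigma}=-\alpha_\sigma$, we may replace $d$ by $-d$ if necessary and assume $\alpha_\sigma>0$.

**A lower bound near the ray.** Write $x=\tau d+w$ with $w\perp d$. Define the closed set $\Omega_\rho=\{x:1+\|w\|\le\rho\tau\}$, and on it put $\vartheta(x)=(1+\|w\|)/\tau$. For small $\rho$ and $x\in\Omega_\rho$,
$$\frac{\|x\|_1}{\|x\|}=\frac{\kappa+\psi_\sigma(w)/\tau}{(1+\|w\|^2/\tau^2)^{1/2}}.$$
The minimality of $d$ forces $\psi_\sigma(w)>0$ for all nonzero $w\in\ker A\cap d^\perp$. Hence $\psi_\sigma\ge c\|\cdot\|$ on this subspace.

For any $w\perp d$, split $w-w_\sigma$ into its components in $\ker A$ and $(\ker A)^\perp$. The first is orthogonal to $d$, and the second has norm at most $C\|Aw-b\|$. Since $\psi_\sigma$ is Lipschitz and $\alpha_\sigma>0$,
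$$\psi_\sigma(w)=\alpha_\sigma+\psi_\sigma(w-w_\sigma)\ge c(1+\|w\|)-C\|Aw-b\|.$$
After decreasing $\rho$, we obtain a constant $c_0>0$ such that, on $\Omega_\rho$,
$$F(x)-\gamma\kappa\ge c\vartheta-C\vartheta^2-C\vartheta\|Aw-b\|+\tfrac12\|Aw-b\|^2\ge c_0\vartheta(x)>0.\tag{28}$$

**Trapping.** Suppose that $y^1\in\Omega_\rho$ and $F(y^1)\le\gamma\kappa+\epsilon$, where $0<\epsilon\le1$. By (4) and (7), $F(x^k)\le V_k\le F(y^1)$ for $k\ge2$. Hence consecutive points of the chain $y^1,x^2,x^3,\dots$ are at distance at most a constant $C_0$, which does not depend on $y^1$ or $\epsilon$.

By (F3), applied on each set of constant sign vector, $F$ takes finitely many values at stationary points. Choose $\epsilon$ so small that:

- none of these values lies in $(\gamma\kappa,\gamma\kappa+\epsilon]$;
- the closed $C_0$-neighborhood of $\Omega_{\epsilon/c_0}$ is contained in $\Omega_\rho$.

By (28), a point of the chain that lies in $\Omega_\rho$ also lies in $\Omega_{\epsilon/c_0}$. By induction, the whole chain stays in $\Omega_\rho$. If it were bounded, Lemma 1 and (28) would give a stationary point with value in $(\gamma\kappa,\gamma\kappa+\epsilon]$. So it is unbounded.

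**The starting points.** Let $\|y^0-w_\sigma-td\|<1/t$ and $\|z^0\|<1/t$, with $t$ large. Since the ratio is bounded, $x^1$ lies within a bounded distance of $y^0-z^0/\beta$. Subgradients of the ratio at $x^1$ are therefore $O(1/t)$, and the optimality condition of the $x$-step gives $x^1=w_\sigma+td+O(1/t)$.

From $(\beta I+Q)y^1=\beta x^1+z^0+q$ and $q=Qw_\sigma$, we get $y^1=w_\sigma+td+O(1/t)$. These estimates are uniform over the starting points considered. So for large $t$, all of them give $y^1\in\Omega_\rho$ and $F(y^1)\le\gamma\kappa+\epsilon$.

Finally, for almost every $A$, any $m$ columns are independent and $A\sigma\ne0$ for all nonzero sign vectors $\sigma$. When the support $\Lambda$ of $\sigma$ has more than $m$ elements, $\alpha_\sigma=\langle(A_\Lambda A_\Lambda^\top)^{-1}A\sigma,b\rangle$ is then a nonzero linear form in $b$. This proves the last assertion. ∎

## Appendix F: Proof of Theorem 2

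(i) Convergence follows from Lemma 1. On $\operatorname{supp}(x^\infty)$ the signs of $x^k$ and $x^\infty$ eventually agree. By (5), $s^k\to s(x^\infty)$. Since $x^k_j\ne0$ implies $s^k_j=\operatorname{sgn}(x_j^k)$, non-degeneracy forces all other coordinates to vanish eventually.

(ii) Fix any sign vector $\sigma$ with $p_\sigma\neq0$. Put $\kappa=\|p_\sigma\|$, and define $T$ as in Appendix D. Regard (23), (24) and (27) as equations for a power series $\hat w$, with $\eta$ as a parameter.

We have
$$\Delta\varepsilon^i=\varepsilon^i\,\frac{1-(1-\eta\hat\nu)^{-i}}{\eta}.$$
Each coefficient of this series is a polynomial in $\eta$ and the coefficients of $\hat\nu$, so $\Delta$ is also defined at $\eta=0$. The coefficient of $\varepsilon^i$ on the right of (27) is a polynomial in $\eta$ and the coefficients of $\hat w$ of index less than $i$.

Therefore (27) has a unique solution for every real $\eta$. Its coefficients are polynomials in $\eta$, determined by $(A,b,\gamma,\sigma)$.

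At $\eta=0$, property (25) still holds, and (27) becomes $\hat w=T(q-\hat\lambda\sigma+D\hat w)$. Once the solution is fixed, $D$ is a linear operator that acts on each coordinate separately, so it commutes with $T$. Iterating gives
$$\hat w=\sum_{i\ge0}\Big[(D^i1)\,T^{i+1}q-(D^i\hat\lambda)\,T^{i+1}\sigma\Big]\qquad(\eta=0).\tag{29}$$
By (25), the scalar series $D^i1$ and $D^i\hat\lambda$ have orders exactly $2i$ and $2i+1$. These orders are all distinct.

Let $\sigma_j\ne0$ and $(p_\sigma)_j=0$. The symmetric matrix $T$ has rank at most $m$. Hence the orthogonal projector onto its range is a linear combination of $T,\dots,T^m$. This projector maps $\sigma$ to $\sigma-p_\sigma$, whose $j$th entry is nonzero. So $(T^{i+1}\sigma)_j\ne0$ for some $i\le m-1$.

Since the orders in (29) are distinct, $\hat w_j$ is nonzero at $\eta=0$ and has order at most $2m-1$. Thus some coefficient of $\hat w_j$ of index at most $2m-1$ is a nonzero polynomial in $\eta$. Call it $\mathcal P_{\sigma,j}$.

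Let $\mathcal B$ be the set of $\beta>L$ such that $\mathcal P_{\sigma,j}(1/\beta)=0$ for some pair $(\sigma,j)$ with
$$p_\sigma\ne0,\qquad\sigma_j\ne0,\qquad(p_\sigma)_j=(w_\sigma)_j=0.$$
This set is finite. Under (G1) there is no such pair, so it is empty.

Now let $\{x^k\}$ be unbounded and $\beta\notin\mathcal B$. Take $\sigma$ and $\Lambda$ from Theorem 1, and let $j\in\Lambda$. If $(p_\sigma)_j$ or $(w_\sigma)_j$ is nonzero, then $|x_j^k|$ is eventually bounded away from zero by (10).

Otherwise, $x_j^k=w_j^k$ has the expansion $\hat w_j$, where $\hat w$ solves (27) with $\eta=1/\beta$. This series has order at most $2m-1$, so $|x^k_j|\ge c\tau_k^{-(2m-1)}$. In both cases the assertion follows from Theorem 1(i) and (10). ∎

## Appendix G: Proof of Proposition 2

Let $x$ be a degenerate stationary point with sign vector $\sigma$ and support $\Lambda$. Put $u=x_\Lambda$, $\lambda=\lambda(x)$ and $\theta=\theta(x)>0$. For some $j\notin\Lambda$ and $\epsilon\in\{\pm1\}$,
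$$(Q_{\Lambda,\Lambda}-\theta I)u=q_\Lambda-\lambda\sigma_\Lambda,\qquad\theta\|u\|^2=\lambda\langle\sigma_\Lambda,u\rangle,\tag{30}$$
$$\lambda=\epsilon(q_j-Q_{j,\Lambda}u).\tag{31}$$
These equations do not involve $\gamma$, and $\gamma=\lambda\|u\|$. It therefore suffices to show that, for fixed $(\sigma,j,\epsilon)$, they have finitely many solutions $(u,\lambda,\theta)$ with $\theta>0$.

**There are finitely many values of $\theta$.** Put
$$\tilde Q=Q_{\Lambda,\Lambda}-\epsilon\sigma_\Lambda Q_{j,\Lambda},\qquad\tilde q=q_\Lambda-\epsilon q_j\sigma_\Lambda.$$
Equations (30) and (31) imply
$$(\tilde Q-\theta I)u=\tilde q,\qquad\langle Q_{\Lambda,\Lambda}u-q_\Lambda,u\rangle=0.$$
Unless $\theta$ is an eigenvalue of $\tilde Q$, we have $u=u(\theta):=(\tilde Q-\theta I)^{-1}\tilde q$. Then $\theta$ is a zero of the rational function
$$\langle Q_{\Lambda,\Lambda}u(\theta)-q_\Lambda,u(\theta)\rangle=\frac{\|q_\Lambda\|^2-\epsilon q_j\langle\sigma,q\rangle}{\theta}+O(\theta^{-2})\qquad(\theta\to\infty).$$
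By (G2), this function is not identically zero, so it has finitely many zeros.

**Each $\theta>0$ gives at most two solutions.** Suppose first that $G=(Q_{\Lambda,\Lambda}-\theta I)^{-1}$ exists. Then $u=G(q_\Lambda-\lambda\sigma_\Lambda)$, and the second equation in (30) is a polynomial equation in $\lambda$ of degree at most two. Its constant term $\theta\|Gq_\Lambda\|^2$ is nonzero, because (G2) implies $q_\Lambda\ne0$.

Suppose instead that $\theta$ is an eigenvalue of $Q_{\Lambda,\Lambda}$, with eigenspace $\mathcal E$. Then $P_{\mathcal E}q_\Lambda=\lambda P_{\mathcal E}\sigma_\Lambda$. By (G3), $\dim\mathcal E=1$ and $\lambda$ is uniquely determined. The first equation in (30) now confines $u$ to a line, and the second confines it to a sphere. These meet in at most two points. ∎

## Appendix H: Proof of Theorem 3

Case (i) follows from Theorem 2 and Proposition 2. For (ii) and (iii), we first show that (G1)–(G3) hold almost everywhere. There are finitely many sign vectors and indices, so we may fix $\sigma$, $\Lambda$ and $j$. Let $a_i$ denote the $i$th column of $A$.

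**The conditions in case (ii).**

- (G1): for $j\in\Lambda$, the linear form $b\mapsto(A_\Lambda^\dagger b)_j$ is nonzero. At $b=a_j$ it equals $\|A_\Lambda^\dagger A_\Lambda e_j\|^2$, which is positive because $a_j\ne0$.
- (G2): for $j\notin\Lambda$, choose $b$ orthogonal to $a_j$ but not to some $a_i$ with $i\in\Lambda$. At this $b$, the polynomials $\|q_\Lambda\|^2\mp q_j\langle\sigma,q\rangle$ are positive, so neither vanishes identically.
- (G3): each $\mathcal E$ lies in the range of $A_\Lambda^\top$, so $b\mapsto P_{\mathcal E}A_\Lambda^\top b$ maps onto $\mathcal E$. Thus (G3) fails only on finitely many proper subspaces.

**The conditions in case (iii).** For almost every $A$, all column submatrices have full rank and $\langle q,x^*\rangle=\|Ax^*\|^2>0$. In particular, $q\notin\mathcal X^o$.

- (G1): only supports with more than $m$ elements matter. For these and $j\in\Lambda$, the entry $(p_\sigma)_j=\sigma_j-a_j^\top(A_\Lambda A_\Lambda^\top)^{-1}A\sigma$ is rational in $A$. It is nonzero at any $A$ with $\operatorname{rank}A_\Lambda=m$ and $A\sigma=0$, hence almost everywhere.
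- (G2): the polynomials $\|q_\Lambda\|^2\mp q_j\langle\sigma,q\rangle$ in $q$ are nonzero. The image of $A\mapsto A^\top Ax^*$ contains every $q$ with $\langle q,x^*\rangle>0$, as one sees by taking $A=e_1q^\top/\langle q,x^*\rangle^{1/2}$. So they remain nonzero as polynomials in $A$.
- (G3): let $l=\min\{m,\sharp(\Lambda)\}$. The vector $q_\Lambda$ lies in the range of $Q_{\Lambda,\Lambda}$, which has dimension at most $l$. If the vectors $Q_{\Lambda,\Lambda}^iq_\Lambda$, $0\le i<l$, are independent, then every positive eigenvalue is simple and $q_\Lambda$ has a nonzero component in its eigenspace. This gives (G3).

The Gram determinant of those $l$ vectors is a polynomial in $A$, so one example where it is nonzero suffices. Take $A_\Lambda=\sum_{i=1}^li\,u_iv_i^\top$ with orthonormal families $\{u_i\}$ and $\{v_i\}$. By the Vandermonde determinant, we only need $\langle u_i,b\rangle\ne0$ for all $i$. If $x^*$ has a nonzero entry outside $\Lambda$, choose the remaining columns so that $b=\sum_iu_i$. Otherwise, choose each $v_i$ not orthogonal to $x^*_\Lambda$.

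**Fixing $\gamma$.** Let $\mathcal D$ be the set of $b$ in case (ii), or of $A$ in case (iii), for which (1) has a degenerate nonzero stationary point. It is semialgebraic, hence measurable.

For $t>0$, the problems with data $(A,tb,\gamma)$ and $(tA,tb,\gamma)$ are both rescalings of the problem with data $(A,b,\gamma/t^2)$. By Proposition 2, the ray from the origin through any point satisfying (G2) and (G3) therefore meets $\mathcal D$ in finitely many points. Almost every ray contains such a point. Integration in polar coordinates shows that $\mathcal D$ is a null set.

Outside a null set, then, (G1) holds and all nonzero stationary points are non-degenerate. Theorem 2 gives the conclusion for every $\beta>L$ and every starting point. ∎

## References

[1] P. Yin, E. Esser and J. Xin, "Ratio and difference of $\ell_1$ and $\ell_2$ norms and sparse representation with coherent dictionaries," *Commun. Inf. Syst.*, vol. 14, 2014.

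[2] Y. Rahimi, C. Wang, H. Dong and Y. Lou, "A scale-invariant approach for sparse signal recovery," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[3] L. Zeng, P. Yu and T. K. Pong, "Analysis and algorithms for some compressed sensing models based on L1/L2 minimization," *SIAM J. Optim.*, vol. 31, 2021.

[4] M. Tao, "Minimization of $L_1$ over $L_2$ for sparse signal recovery with convergence guarantee," *SIAM J. Sci. Comput.*, vol. 44, 2022.

[5] M. Tao and X.-P. Zhang, "Unified analysis on $L_1$ over $L_2$ minimization for signal recovery," arXiv:2108.01269.

[6] M. Tao, X.-P. Zhang and Z.-H. Xia, "On partly smoothness, activity identification and faster algorithms of $L_1$ over $L_2$ minimization," arXiv:2401.15405.

[7] M. Tao, X.-P. Zhang and Y.-B. Zhao, "On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions," arXiv:2409.18748.

[8] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM J. Optim.*, vol. 13, 2002.

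[9] W. L. Hare and A. S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *J. Convex Anal.*, vol. 11, 2004.

[10] Z. Qin and J. Liang, "Partial smoothness, subdifferentials and set-valued operators," arXiv:2501.15540.

[11] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436.

[12] Z. Xia and M. Tao, "Bridging identification and second-order acceleration: A fast alternating minimization framework for composite optimization," arXiv:2606.24600.

[13] Z. Xia, M. Tao and G. Yin, "KL-guided support selection and subspace cubic Newton methods for sparse optimization," arXiv:2611.22940.

[14] V. Grandjean, "On the limit set at infinity of a gradient trajectory of a semialgebraic function," *J. Differential Equations*, vol. 233, 2007.

[15] T. Do, A. Jentzen and B. Kuckuck, "On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials," arXiv:2610.29211.

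[16] "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902.

[17] E. K. Ryu, "Cosmic divergence, weak cosmic convergence, and fixed points at infinity," arXiv:1709.02838.

[18] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, 2013.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[21] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

[22] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.
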